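# When Weaker Instruments Are Better in Nonparametric Triangular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strength of an instrument is usually summarized by one number, and a smaller number is taken to mean a harder estimation problem. We ask whether this is right in the nonparametric triangular model with a control function, and which feature of the instrument determines precision there.

We consider one endogenous regressor, a bounded reduced-form error with density bounded below, a reduced form of sufficiently small range, and Sobolev smoothness of integer order $s\ge2$. The loss is squared error on an interior interval, net of a constant. We determine the minimax risk up to constant factors for every sample size and every distribution of the instrument. It is an explicit functional of the characteristic function of the reduced form. One estimator attains it whenever the reduced form is linear in finitely many unknown coefficients. A dichotomy follows: either the instrument attains Stone's rate at full strength, or scaling the reduced form down lowers the risk by an arbitrarily large factor along a sequence of sample sizes. For reduced forms that shrink like $n^{-\delta}$, we find the exact worst-case exponent of the risk and the best $\delta$. A strong binary instrument admits no uniformly consistent estimator, while a suitably weak one gives the rate $n^{-s/(s+1)}$. For almost every three-valued instrument, weakening raises the exponent from $s/(s+1)$ to Stone's $2s/(2s+1)$.

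*Keywords:* Triangular models, control function, weak instruments, minimax risk, characteristic function, discrete instruments.

*JEL Classification Numbers:* C13, C14, C36.

# 1 Introduction

In a linear model with one endogenous regressor, the concentration parameter measures the information in an instrument, and instruments are weak when it is small (Staiger and Stock (1997)). Han (2012, 2020) carries this idea to the nonparametric triangular model of Newey, Powell and Vella (1999) (NPV),
$$y=g(x)+\varepsilon,\qquad x=\Pi(z)+v,$$
by letting the reduced form shrink, $\Pi=n^{-\delta}\tilde\Pi$. The regressor $x$ and the control variable $v$ then become nearly collinear. The error bound for the penalized series estimator in Han (2012) is the usual nonparametric rate multiplied by $n^\delta$, under conditions that require $\delta<1/4$. The distribution of $\tilde\Pi(z)$, which we call the *shape* of the instrument, enters only through constants.

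This formulation suggests a question. If the shape is held fixed, is a weaker instrument always worse? We show that it is not, and we characterize the shapes for which it is. Our results concern scalar $x$, a bounded error $v$ with density bounded below, a reduced form whose range is a small fraction of that of $v$, and interior $L^2$ loss. Section 2 gives the exact assumptions. There are three contributions.

First, we find the minimax risk for every instrument distribution. Let
$$\psi(t)=1-\big|E e^{\mathrm it\Pi(z)}\big|^2 .$$
If $g$ and the control function have $s$ derivatives, the risk is of order
$$\min_{K\ge1}\Big\{K^{-2s}+\frac1n\sum_{k=1}^{K-1}\ \max_{k\le t\le k+1}\frac1{\psi(t)}\Big\}.$$
The constants depend on neither $n$ nor the instrument. The formula therefore covers continuous, discrete, singular and rarely relevant instruments, and any drifting sequence of them. It also covers cases in which $g$ is not identified. The lower bound holds with $\Pi$ known. The matching estimator needs only that $\Pi$ be linear in finitely many unknown coefficients, which is automatic when $z$ takes finitely many values.

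Second, we show that the risk is monotone in strength, up to constants, exactly when the instrument attains the rate of Stone (1982) at full strength. For every other shape, multiplying the reduced form by a fixed $\rho<1$ multiplies the risk by at most $C\rho^{2s/(2s+1)}$ along a sequence of sample sizes.

Third, we compute the worst-case exponent of the risk under $\Pi=n^{-\delta}\tilde\Pi$ for every shape. It depends on the shape through one index $\omega$, the polynomial speed at which the modulus of the characteristic function returns to one. The best $\delta$ yields the exponent of a strong instrument with index $\omega/(1+\omega)$. For typical finite-valued instruments, this is the gain from one additional support point.

The mechanism is simple. Shrinking $\Pi$ by $\rho$ replaces $\psi(t)$ by $\psi(\rho t)$. This lowers the information about slowly varying components of $g$. It also moves the frequencies at which the instrument carries little information upward, to where smoothness already controls $g$.

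The closest work on weak instruments is Han, Lane and Sokullu (2026), who obtain minimax rates in the nonparametric IV model. There weakness multiplies the eigenvalues of an operator by $n^{-2\delta}$, and the rates deteriorate as $\delta$ grows. Jiang, Fan and Fan (2010) derive pointwise limits in additive models with nearly identical regressors. Sunada (2026) attains Stone's rate in a triangular model with a strong continuous instrument. Torgovitsky (2015) and D'Haultfœuille and Février (2015) study identification with discrete instruments, the latter using a non-periodicity condition related to the zeros of $\psi$.

The closest work in technique is on boxcar deconvolution, where Johnstone and Raimondo (2004) and Pensky and Sapatinas (2011) connect rates with Diophantine approximation. Those papers treat periodic functions and finitely many known kernels, so that the Fourier basis diagonalizes the problem. Our problem is not diagonal, and the distribution of the shifts is arbitrary and estimated. Lemma 4.1 is the step that deals with the lack of a diagonal form.

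Section 2 sets out the model and Section 3 the measure of strength. Section 4 constructs the estimator, and Section 5 gives the minimax risk. Section 6 compares weak and strong instruments, and Section 7 concludes. The remaining proofs are in the Appendix.

# 2 Model

With scalar $x$ and an instrument $z$ taking values in any measurable space, let
$$y=g(x)+\varepsilon,\qquad x=\Pi(z)+v,\qquad E[\varepsilon|v,z]=\lambda(v),\qquad E[v|z]=0. \tag{2.1}$$
Then
$$y=g(x)+\lambda(v)+\eta,\qquad E[\eta|x,z]=0. \tag{2.2}$$
Fix an integer $s\ge2$ and constants $M\ge2$ and $\bar a\in(0,1/14]$. Write $\beta=2s/(2s+1)$ and $\|f\|_s^2=\sum_{k=0}^s\int_{-2}^2(f^{(k)})^2$ for the Sobolev norm.

**Assumption A (Sampling)** *The observations $(y_i,x_i,z_i)$, $i\le n$, are i.i.d., and $\operatorname{var}(y|x,z)\le M$.*

**Assumption B (Supports)** *$|\Pi(z)|\le\bar a$. Given $z$, the error $v$ is supported on $[-1,1]$ and has a density of at least $1/M$ there.*

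**Assumption C (Smoothness)** *$\|g\|_s\le M$ and $\|\lambda\|_s\le M$.*

Independence of $v$ and $z$ is not required, and the density of $v$ need not be smooth. The bound $\bar a$ is a constant, so strong instruments, with concentration parameter proportional to $n$, are included.

As in NPV, the loss is trimmed and is net of the level of $g$. With $\mathcal I=[-1+7\bar a,\,1-7\bar a]$, put
$$\|f\|_{\mathcal I}^2=\inf_{c\in\mathbb R}\int_{\mathcal I}(f-c)^2,\qquad R_n=\inf_{\hat g}\ \sup\ E\|\hat g-g\|_{\mathcal I}^2 .$$
Here $\Pi$ and the distribution of $z$ are held fixed, and the supremum is over all structures that satisfy (2.1) and Assumptions A–C. Thus $R_n$ is the risk of a researcher who knows the reduced form. The next assumption is used only to attain $R_n$ without that knowledge.

**Assumption D (Reduced form)** *$\Pi(z)=r(z)'\gamma$, where $r(z)$ is a known $p$-vector and $\gamma$ is unknown.*

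The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes bounds in both directions.

# 3 Identification and Instrument Strength

Let $a=\Pi(z)$, let $a'$ be an independent copy, and put $h=|a-a'|$. Then
$$\psi(t)=1-|Ee^{\mathrm ita}|^2=E|e^{\mathrm ita}-Ee^{\mathrm ita}|^2=\tfrac12E|e^{\mathrm ith}-1|^2. \tag{3.1}$$
Suppose we add $\cos(tx)$ to $g$ and subtract $\operatorname{Re}\{e^{\mathrm itv}Ee^{\mathrm ita}\}$ from $\lambda$. The regression function in (2.2) changes by
$$\operatorname{Re}\big\{e^{\mathrm itv}(e^{\mathrm ita}-Ee^{\mathrm ita})\big\}, \tag{3.2}$$
whose mean square is at most $\psi(t)$. Hence $n\psi(t)$ acts as a concentration parameter for the component of $g$ at frequency $t$. If $\psi(t)=0$, that component is not identified.

Let $\mu^2=n\operatorname{var}(a)$, which is the usual concentration parameter up to a bounded factor. Let $b\le1/7$ be the diameter of the support of $a$. Elementary bounds on $1-\cos u$ give
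$$n\psi(t)\le\mu^2t^2\ \text{ for all }t,\qquad n\psi(t)\ge\frac{4}{\pi^2}\mu^2t^2\ \text{ for }|t|\le\pi/b. \tag{3.3}$$
So $\mu^2$ describes the low frequencies. It need not describe the others: for a binary instrument, $\psi(2\pi/b)=0$ however large $\mu^2$ is.

For integers $k,K\ge1$, and with $1/0=\infty$, define
$$\psi_k=\min_{k\le t\le k+1}\psi(t),\qquad S(K)=\sum_{k=1}^{K-1}\frac1{\psi_k},\qquad \Phi_n=\min_{K\ge1}\Big\{K^{-2s}+\frac{S(K)}n\Big\}. \tag{3.4}$$
Since $S(1)=0$ and $S(K)\ge K-1$, we have $\Phi_n\le1$, and the minimum is attained at some $K\le n+1$.

# 4 Estimation

## 4.1 Penalized Fit and Truncation

The estimator has three steps. First, regress $x_i$ on $r(z_i)$ by least squares and clip the fitted values to $[-\bar a,\bar a]$. Let $\hat v_i$ be $x_i$ minus the clipped fitted value.

Second, compute the lightly penalized fit
$$(\tilde g,\tilde\lambda)=\arg\min_{f_1,f_2}\ \sum_{i=1}^n\{y_i-f_1(x_i)-f_2(\hat v_i)\}^2+\|f_1\|_s^2+\|f_2\|_s^2. \tag{4.1}$$

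Third, truncate a series expansion of $\tilde g$. Fix an infinitely differentiable $\chi$ with values in $[0,1]$, equal to one on $\mathcal I$ and supported in $[-1+6\bar a,1-6\bar a]$. The functions $e_j(u)=\sin\{\pi j(u+1)/2\}$, $j\ge1$, form an orthonormal basis of $L^2[-1,1]$. Put
$$\ell_j(f_1)=\int(f_1-\bar f_1)\chi e_j,\qquad \bar f_1=\frac{\int f_1\chi}{\int\chi},$$
$$\hat V_j=\sup_{(f_1,f_2)\ne0}\frac{\ell_j(f_1)^2}{\sum_i\{f_1(x_i)+f_2(\hat v_i)\}^2+\|f_1\|_s^2+\|f_2\|_s^2}. \tag{4.2}$$
In the Bayesian reading of smoothing splines (Wahba (1990)), $\hat V_j$ is the posterior variance of $\ell_j(g)$. Let $\hat J$ be the smallest minimizer of $(J+1)^{-2s}+\sum_{j\le J}\hat V_j$ over $0\le J\le n$, and define
$$\hat g=\sum_{j\le\hat J}\ell_j(\tilde g)\,e_j. \tag{4.3}$$
The estimator uses $s$, $\bar a$ and $r(\cdot)$, and no other information about the instrument.

## 4.2 An Inequality for Nearly Collinear Regressors

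On a circle, with $v$ uniform, the design would be diagonal in the Fourier basis. On an interval it is not, and cutting a function off near the boundary creates an error that can exceed $\psi(t)$ by an arbitrary factor. The next lemma avoids this by choosing the period of the Fourier basis according to the function.

**Lemma 4.1** *Suppose Assumption B holds and $\operatorname{var}(a)>0$. For any continuous $f_1,f_2$ on $[-2,2]$, there is an interval $[u_0,u_0+L]\subset[-1,1]$ that contains the support of $\chi$, has $3/2\le L\le2$, and satisfies*
$$\psi(t)\,\Big|\int_{u_0}^{u_0+L}f_1(u)e^{-\mathrm itu}du\Big|^2\le C\,E\{f_1(x)+f_2(v)\}^2\quad\text{for all }t\in\tfrac{2\pi}L\mathbb Z .$$
*The constant depends only on $M$ and $\bar a$.*

**Proof of Lemma 4.1:** Let $U=[-1+\bar a,1-\bar a]$, and put
$$G(h)=\int_U\{f_1(u+h)-f_1(u)\}^2du,\qquad \mathcal E=EG(h).$$
By Assumption B,
$$E\{f_1(x)+f_2(v)\}^2\ge\frac1M\int_{-1}^1\operatorname{var}\{f_1(u+a)\}\,du\ge\frac{\mathcal E}{2M}.$$
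The last step writes the variance as half the mean squared difference at $a$ and $a'$, and shifts $u$ by $\min(a,a')$. It therefore suffices to prove the bound with $C\mathcal E$ on the right.

We first choose $L$. The variable $G(h)-h^2\mathcal E/Eh^2$ has mean zero and vanishes when $h=0$, and $\Pr[h>0]>0$. Hence some $h_0\in(0,2\bar a]$ satisfies $G(h_0)\le h_0^2\mathcal E/Eh^2$. Take an integer $N$ such that $L=Nh_0\in[2-7\bar a,2-5\bar a]$.

Let $\Delta(u)=f_1(u+L)-f_1(u)$ on $W=[-1+\bar a,-1+4\bar a]$. This is a sum of $N$ increments of length $h_0$, each starting in $U$. By Minkowski's inequality,
$$\int_W\Delta^2\le N^2G(h_0)\le\frac{4\mathcal E}{Eh^2}.$$

We next choose $u_0$. The average of $E[h\int_{u_0}^{u_0+h}\Delta^2]$ over $u_0\in[-1+\bar a,-1+2\bar a]$ is at most $\bar a^{-1}Eh^2\int_W\Delta^2$. So some $u_0$ in this range satisfies
$$E\Big[h\int_{u_0}^{u_0+h}\Delta^2\Big]\le4\mathcal E/\bar a .$$
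The interval $[u_0,u_0+L]$ lies in $U$ and contains $[-1+2\bar a,1-6\bar a]$.

Let $F(t)$ denote the integral in the statement. If $e^{\mathrm itL}=1$, a change of variables gives
$$\int_{u_0}^{u_0+L}\{f_1(u+h)-f_1(u)\}e^{-\mathrm itu}du=(e^{\mathrm ith}-1)F(t)+e^{\mathrm ith}\int_{u_0}^{u_0+h}\Delta(u)e^{-\mathrm itu}du .$$
The Cauchy–Schwarz inequality yields
$$|e^{\mathrm ith}-1|^2|F(t)|^2\le2LG(h)+2h\int_{u_0}^{u_0+h}\Delta^2 .$$
Take expectations and use (3.1). □

Closing a period by summing increments of one known length is a device from shearing interferometry (Elster and Weingärtner (1999)). What makes the bound uniform over distributions of $a$ is the selection of $h_0$ and $u_0$ by averaging. They depend on $f_1$, but the estimator never uses them.

# 5 Rate of Convergence

**Theorem 5.1 (Minimax risk)** *Suppose Assumptions A–C hold.*

*(a) For every $n\ge1$, every distribution of $z$ and every $\Pi$,*
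$$c\,\Phi_n\le R_n\le C\,\Phi_n,$$
*where $c$ and $C$ depend only on $s$, $M$ and $\bar a$. The lower bound continues to hold if $(\varepsilon,v)$ is independent of $z$ and $\eta$ is normal.*

*(b) If Assumption D also holds, the estimator (4.3) satisfies $E\|\hat g-g\|_{\mathcal I}^2\le C\Phi_n$, where $C$ depends only on $s$, $M$, $\bar a$, $p$ and $\chi$.*

The first consequence describes what the concentration parameter does and does not guarantee.

**Corollary 5.2** *Under Assumptions A–C,*
$$c\min\{1,\ \mu^{-2}+n^{-\beta}\}\le R_n\le C\min\{1,\ \mu^{-2}+b^{2s}\}.$$
*If $\Pi(z)$ takes two values, $R_n$ has the order of the upper bound. Along any sequence with $b\to0$, $R_n\to0$ if and only if $\mu^2\to\infty$.*

The second concerns instruments that are relevant only with small probability, a case raised in Han (2012, Section 3.2).

**Corollary 5.3** *Suppose Assumptions A–C hold. Let $\Pi(z)$ equal zero with probability $1-p_0$, and otherwise be $\rho$ times a draw from a fixed distribution on $[-\bar a,\bar a]$ that has an absolutely continuous component. Uniformly in $n$, $p_0\in(0,1/2]$ and $\rho\in(0,1]$,*
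$$R_n\asymp\min\big\{1,\ (np_0\rho^2)^{-1}+(np_0)^{-\beta}\big\}.$$

**Remarks:** 1. Estimating $\gamma$ does not change the order of the risk. This holds for every instrument distribution, with no condition on the second moment matrix of $r(z)$.

2. Identification and consistency come apart. With a binary instrument, $g$ is not identified at any sample size. Yet $R_n\to0$ whenever $b\to0$ and $\mu^2\to\infty$.

3. In Corollary 5.3, $\mu^2\asymp np_0\rho^2$. With $p_0=1/2$ and $\mu^2\le n^\beta$, the risk is of order $\mu^{-2}$ for large $\mu$. With $\rho=1$, it is of order $\mu^{-2\beta}$. Two instruments with concentration parameters of the same order can thus give different rates.

# 6 Weak versus Strong Instruments

We now fix the shape and vary the strength.

**Assumption L (Localization)** *$\Pi=\rho\tilde\Pi$ with $0<\rho\le1$. The function $\tilde\Pi$ and the distribution of $z$ are fixed, $|\tilde\Pi|\le\bar a$, and $\operatorname{var}\tilde\Pi(z)>0$.*

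Write $R_n(\rho)$, $S_\rho(K)$ and $\Phi_n(\rho)$ for the corresponding quantities, and put
$$D(t)=\big(1-|Ee^{\mathrm it\tilde\Pi(z)}|^2\big)^{1/2},$$
so that $\psi(t)=D(\rho t)^2$. Call the shape *regular* if $\sup_KS_1(K)/K<\infty$. Constants in this section may depend on the shape, but not on $n$ or $\rho$.

**Theorem 6.1 (Dichotomy)** *Suppose Assumptions A–C and L hold.*

*(a) If the shape is regular, then $R_n(\rho)\asymp\min\{1,\ (n\rho^2)^{-1}+n^{-\beta}\}$ uniformly in $n$ and $\rho$.*

*(b) If it is not, then $\limsup_n n^\beta R_n(1)=\infty$, and for every $\rho\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{R_n(\rho)}{R_n(1)}\le C\rho^{\beta}.$$

To describe drifting sequences, define
$$\omega=\limsup_{t\to\infty}\frac{\log\{1/D(t)\}}{\log t}\in[0,\infty].$$
Finiteness of $\omega$ is a weak Cramér condition in the sense of Angst and Poly (2017). Shapes with an absolutely continuous component have $\omega=0$, by the Riemann–Lebesgue lemma. Shapes supported on a lattice have $\omega=\infty$. Let
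$$\kappa(\delta,\omega)=\min\Big\{1-2\delta,\ \ \frac{2s}{2s+1},\ \ \frac{s(1+2\delta\omega)}{s+\omega}\Big\}. \tag{6.1}$$
Expressions at $\omega=\infty$ are read as limits, so the last entry is then $2s\delta$.

**Theorem 6.2 (Optimal weakness)** *Suppose Assumptions A–C and L hold. For every $\delta\in[0,1/2]$,*
$$\liminf_{n\to\infty}\frac{\log\{1/R_n(n^{-\delta})\}}{\log n}=\kappa(\delta,\omega). \tag{6.2}$$
*The right side is maximized at $\delta^*=\omega/\{2(s+\omega+s\omega)\}$, and*
$$\kappa(\delta^*,\omega)=\kappa\Big(0,\frac{\omega}{1+\omega}\Big).$$
*This exceeds $\kappa(0,\omega)$ if and only if $\omega>1/2$. Every shape with $\omega<1/2$ is regular.*

**Corollary 6.3 (Finitely many values)** *Suppose in addition that $\tilde\Pi(z)$ takes exactly $m$ values $a_1<\dots<a_m$. Let $\alpha_j=(a_j-a_1)/(a_m-a_1)$ for $2\le j\le m-1$.*

*(a) If $m\le4$, the shape is not regular.*

*(b) If $m\ge3$, then for Lebesgue almost every $\alpha$ we have $\omega=1/(m-2)$, and the limit inferior in (6.2) is a limit.*

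Table 1 lists the exponents. The second and third rows hold for almost every $\alpha$.

| Shape | $\omega$ | Exponent at $\delta=0$ | Best exponent | A best $\delta$ |
|---|---|---|---|---|
| Binary or lattice | $\infty$ | $0$ | $s/(s+1)$ | $1/(2s+2)$ |
| Three values | $1$ | $s/(s+1)$ | $2s/(2s+1)$ | $1/(4s+2)$ |
| $m\ge4$ values | $1/(m-2)$ | $2s/(2s+1)$ | $2s/(2s+1)$ | $0$ |
| Absolutely continuous component | $0$ | $2s/(2s+1)$ | $2s/(2s+1)$ | $0$ |

Table 1: Exponents of the minimax risk.

**Remarks:** 1. The map $\omega\mapsto\omega/(1+\omega)$ sends $1/(m-2)$ to $1/(m-1)$. In terms of exponents, an optimally weakened instrument with $m$ values is as good as a strong one with $m+1$ values, for typical shapes. With four values the exponent cannot improve, but Theorem 6.1(b) still applies.

2. The rank condition in Han (2012), with $z$ continuously distributed, gives $\tilde\Pi(z)$ an absolutely continuous component. Theorem 6.1(a) then gives the squared error $n^{2\delta-1}+n^{-\beta}$ for all $\delta<1/2$, attained by (4.3) under Assumption D. The corresponding bound in that paper is $n^{2\delta-\beta}$, also with a linear reduced form. That bound is for an untrimmed loss.

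3. Theorem 6.1(b) does not say that discarding information helps. Data from a weak first stage cannot be manufactured from data with a strong one. The result bears on designs in which the size of an encouragement can be chosen. With two arms, the largest encouragement need not be the best for estimating a whole response curve.

# 7 Conclusions

In the model studied here, the strength of an instrument is described by the function $n\psi(t)$, and the concentration parameter records only its curvature at zero. The minimax risk is an explicit functional of this function. Weakening the instrument dilates the function, and it can lower the risk by an unbounded factor exactly when the shape does not already deliver Stone's rate.

We have not treated several endogenous regressors, unbounded errors, loss near the boundary, or unknown $s$. The lower bound applies to any reduced form. When $z$ is continuous and $\Pi$ ranges over a nonparametric class, however, we do not claim that it is attained.

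# 8 Appendix

## 8.1 Proof of the Upper Bound (Section 5)

Let $\mathcal H$ be the Hilbert space of pairs $f=(f_1,f_2)$ with $\|f\|^2=\|f_1\|_s^2+\|f_2\|_s^2$. Write $f(x,v)=f_1(x)+f_2(v)$ and $\ell_j(f)=\ell_j(f_1)$. Because $s\ge2$, Sobolev embedding gives
$$\sup|f(\cdot,\cdot)|+\sup|f_2'|\le C\|f\|. \tag{8.1}$$
All of $x_i$, $v_i$ and $\hat v_i$ lie in $[-2,2]$. Define $V_j^\circ$ as in (4.2) with $v_i$ in place of $\hat v_i$, and let
$$V_j=\sup_{f\ne0}\frac{\ell_j(f)^2}{nEf(x,v)^2+\|f\|^2}.$$

**Lemma 8.1** *For every integer $K\ge1$, $\ \sum_{j\le K/\pi}V_j\le C\{K^{-2s}+S(K)/n\}$.*

**Proof of Lemma 8.1:** We may assume $K\ge4$ and $S(K)<\infty$, so that $\operatorname{var}(a)>0$. Write $\ell_j(f)=\int f_1\chi_j$, where $\chi_j=\chi e_j-\chi\int\chi e_j/\int\chi$. Let $X_j(t)=\int\chi_j(u)e^{\mathrm itu}du$. Then $X_j(0)=0$. Since the Fourier transform of $\chi$ decays faster than any power,
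$$|X_j(t)|\le C\big(1+\big||t|-\pi j/2\big|\big)^{-s-2}. \tag{8.2}$$
For the second term of $\chi_j$, this uses $(1+|t|)(1+\pi j/2)\ge1+\big||t|-\pi j/2\big|$.

Fix $f$ and $j\le K/\pi$. Take the interval of Lemma 4.1, let $F$ be as in its proof, and put $t_k=2\pi k/L$. By Parseval's identity,
$$\ell_j(f)=\frac1L\sum_{k\ne0}F(t_k)X_j(t_k).$$

If $|t_k|\ge K$, then $|t_k|-\pi j/2\ge|t_k|/2$. By Cauchy–Schwarz, Parseval and (8.2), the square of this part of the sum is at most $CK^{-2s-3}\|f\|^2$.

The $t_k$ are at least $\pi$ apart. Those in $(0,K)$ therefore have distinct integer parts $l\in\{1,\dots,K-1\}$, with $\psi(\pm t_k)\ge\psi_l$. Also $\sum_k|X_j(t_k)|\le C$. By Cauchy–Schwarz and Lemma 4.1, the square of the remaining part is at most
$$C\sum_{0<|t_k|<K}|X_j(t_k)||F(t_k)|^2\le C\,Ef(x,v)^2\sum_{l=1}^{K-1}\frac{(1+|l-\pi j/2|)^{-2}}{\psi_l}.$$
Consequently,
$$V_j\le\frac Cn\sum_{l=1}^{K-1}\frac{(1+|l-\pi j/2|)^{-2}}{\psi_l}+CK^{-2s-3}.$$
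Summing over $j\le K/\pi$ gives the claim. □

The next lemma passes from the population design to the sample, one functional at a time. It is a Monte Carlo argument of the kind used in kernel quadrature; see Bach (2017).

**Lemma 8.2** *$E(V_j^\circ)^2\le CV_j^2$.*

**Proof of Lemma 8.2:** Let $\xi\in\mathcal H$ satisfy $\ell_j(f)=nE[\xi(x,v)f(x,v)]+\langle\xi,f\rangle$ for all $f$. Put $\xi_i=\xi(x_i,v_i)$. Then $V_j=nE\xi_1^2+\|\xi\|^2$. By (8.1), $\xi_i^2\le CV_j$, and hence $nE\xi_1^4\le CV_j^2$.

Let $k_i\in\mathcal H$ represent evaluation at $(x_i,v_i)$, so that $\|k_i\|\le C$. Put $\zeta_i=\xi_ik_i-E[\xi_ik_i]$ and $\zeta=\sum_i\zeta_i$. For every $f$,
$$\ell_j(f)=\sum_i\xi_if(x_i,v_i)+\langle\xi-\zeta,f\rangle .$$
By Cauchy–Schwarz, $V_j^\circ\le\sum_i\xi_i^2+2\|\xi\|^2+2\|\zeta\|^2$. Finally,
$$E\Big(\sum_i\xi_i^2\Big)^2\le(nE\xi_1^2)^2+nE\xi_1^4\le CV_j^2,$$
$$E\|\zeta\|^4\le3(nE\|\zeta_1\|^2)^2+nE\|\zeta_1\|^4\le CV_j^2 .$$
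□

**Proof of Theorem 5.1(b):** Let $\Xi=1+\sum_i(\hat v_i-v_i)^2$. Clipping does not increase the first-stage errors. So $\Xi-1$ is at most the squared norm of the projection of $(v_1,\dots,v_n)$ on a space of dimension at most $p$ that depends only on the $z_i$. Given the $z_i$, the $v_i$ are independent, centered and bounded by one. Hoeffding's inequality for each coordinate of the projection gives $E\Xi^4\le C$.

By (8.1),
$$\sum_if(x_i,v_i)^2+\|f\|^2\le C\,\Xi\Big\{\sum_if(x_i,\hat v_i)^2+\|f\|^2\Big\},$$
and therefore
$$\hat V_j\le C\,\Xi V_j^\circ. \tag{8.3}$$

Let $\hat\xi$ represent $\ell_j$ in the inner product whose squared norm is the denominator of (4.2). Put $\hat\xi_i=\hat\xi(x_i,\hat v_i)$, so that $\hat V_j=\sum_i\hat\xi_i^2+\|\hat\xi\|^2$. The first-order condition for (4.1) gives $\ell_j(\tilde g)=\sum_i\hat\xi_iy_i$. Using (2.2),
$$\ell_j(\tilde g)-\ell_j(g)=\sum_i\hat\xi_i\eta_i+\sum_i\hat\xi_i\{\lambda(v_i)-\lambda(\hat v_i)\}-\langle\hat\xi,(g,\lambda)\rangle .$$
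Condition on $\mathcal D=\{(x_i,z_i)\}_{i\le n}$, which determines $\hat\xi$, $\Xi$ and $\hat J$. The first term has mean zero and variance at most $M\hat V_j$. By Cauchy–Schwarz and (8.1), the square of the rest is at most $C\Xi\hat V_j$.

The function $(g-\bar g)\chi$ equals $g-\bar g$ on $\mathcal I$, vanishes near $\pm1$, and has coefficients $\ell_j(g)$. Integration by parts and Bessel's inequality give $\sum_jj^{2s}\ell_j(g)^2\le C$. Hence
$$E\big[\|\hat g-g\|_{\mathcal I}^2\,\big|\,\mathcal D\big]\le C\,\Xi\Big\{(\hat J+1)^{-2s}+\sum_{j\le\hat J}\hat V_j\Big\}.$$
Let $K\le n+1$ attain $\Phi_n$, and put $J=\lfloor K/\pi\rfloor\le n$. By the definition of $\hat J$ and (8.3), the right side is at most
$$C\,\Xi^2\Big\{K^{-2s}+\sum_{j\le J}V_j^\circ\Big\}.$$
By Cauchy–Schwarz and Lemma 8.2, its expectation is at most $C\{K^{-2s}+\sum_{j\le J}V_j\}$. Lemma 8.1 completes the proof. □

Taking $p=1$ and $r=\Pi$ gives the upper bound in part (a).

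## 8.2 Proof of the Lower Bound (Section 5)

We use a hyperrectangle argument as in Donoho, Liu and MacGibbon (1990). We also use the following result of Montgomery and Vaughan (1974). If finitely many real numbers $t_k$ are pairwise at least $\vartheta$ apart, then for any interval $T$ and complex $c_k$,
$$\Big|\int_T\Big|\sum_kc_ke^{\mathrm it_ku}\Big|^2du-|T|\sum_k|c_k|^2\Big|\le\frac{2\pi}\vartheta\sum_k|c_k|^2. \tag{8.4}$$

**Proof of the lower bound in Theorem 5.1(a):** Let $K$ be the largest integer with $S(K)\le nK^{-2s}$. Then $\Phi_n\le2K^{-2s}$ and $S(K+1)/n>(K+1)^{-2s}$. For a small constant $c_0\le1$, we can thus choose $\theta_1,\dots,\theta_K$ such that
$$n\psi_k\theta_k^2\le1,\qquad\sum_{k\le K}\theta_k^2=c_0(K+1)^{-2s}.$$
Let $t_k\in[k,k+1]$ attain $\psi_k$. Partition $\{1,\dots,K\}$ into singletons for $k\le16$ and residue classes modulo 16 for $k>16$. One part $\mathcal K$ carries at least $1/32$ of $\sum\theta_k^2$.

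For $\nu\in\{0,1\}^{\mathcal K}$, define
$$g_\nu(u)=\sum_{k\in\mathcal K}\nu_k\theta_k\cos(t_ku),\qquad\lambda_\nu(u)=-Eg_\nu(u+a).$$
Let $v$ be uniform on $[-1,1]$, let $\eta$ be standard normal, and let $z$, $v$ and $\eta$ be independent. Set $\varepsilon=\lambda_\nu(v)+\eta$.

Apply (8.4) on $[-3,3]$ to $g_\nu$ and its derivatives. Since $\lambda_\nu$ is minus an average of translates of $g_\nu$,
$$\|g_\nu\|_s^2+\|\lambda_\nu\|_s^2\le C(K+1)^{2s}\sum_k\theta_k^2\le Cc_0 .$$
So Assumptions A–C hold if $c_0$ is small enough. Moreover,
$$\|g_\nu-g_{\nu'}\|_{\mathcal I}^2\ge c\sum_{k\in\mathcal K}\theta_k^2\,1\{\nu_k\ne\nu_k'\}. \tag{8.5}$$
For a residue class, this follows from (8.4), because $0$ and the $\pm t_k$ are at least 15 apart and $|\mathcal I|\ge1$. For a singleton, it follows from compactness of $[1,17]$.

The distribution of $(x,z)$ does not depend on $\nu$. By (3.2), changing $\nu_k$ alone produces a Kullback–Leibler divergence of at most $n\theta_k^2\psi_k/2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

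Given any estimator, let $\hat\nu$ index a nearest $g_\nu$. The loss at $\nu$ is at least $\frac14\|g_{\hat\nu}-g_\nu\|_{\mathcal I}^2$. If $\nu$ is drawn uniformly, the total variation bound gives $\Pr[\hat\nu_k\ne\nu_k]\ge1/4$ for each $k$. By (8.5),
$$R_n\ge c\sum_{k\in\mathcal K}\theta_k^2\ge c(K+1)^{-2s}\ge c\,\Phi_n .$$
□

## 8.3 Proofs of Corollaries 5.2 and 5.3

We record two lower bounds:
$$\Phi_n\ge cn^{-\beta},\qquad\Phi_n\ge\min\Big\{t^{-2s},\frac1{n\psi(t)}\Big\}\quad\text{for all }t\ge1. \tag{8.6}$$
The first follows from $S(K)\ge K-1$. For the second, either $K\le t$, or $K>t$ and $S(K)\ge1/\psi(t)$.

**Proof of Corollary 5.2:** The lower bound follows from (8.6) at $t=1$ and (3.3). The upper bound is trivial if $b=0$. Otherwise take $K=\lfloor\pi/b\rfloor$, for which (3.3) gives $S(K)/n\le C\mu^{-2}$. For a two-point distribution, apply (8.6) also at $t=2\pi/b$, where $\psi$ vanishes. The last statement follows from the two bounds. □

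**Proof of Corollary 5.3:** Let $a_0$ have the fixed distribution. By (3.1),
$$\psi(t)=p_0(1-p_0)E|e^{\mathrm it\rho a_0}-1|^2+p_0^2\big(1-|Ee^{\mathrm it\rho a_0}|^2\big).$$
The expectation in the first term is at least the bracket in the second, and at most $C\min\{\rho^2t^2,1\}$. The bracket is at least $c\min\{\rho^2t^2,1\}$, by (3.3), the Riemann–Lebesgue lemma, and the fact that $a_0$ is not supported on a lattice. So $\psi(t)\asymp p_0\min\{\rho^2t^2,1\}$, and $S(K)\asymp(\rho^{-2}+K)/p_0$ for $K\ge2$. Minimize over $K$. □

## 8.4 Proofs for Section 6

By (3.1) and Minkowski's inequality, $D$ is even, at most one, and subadditive. By (3.3), $D(t)\ge c|t|$ for $|t|\le1$. For integers $q\ge1$, let $d_q=D(\tau_q)$ be the minimum of $D$ on $[q,q+1]$. Then $S_1(K)=\sum_{q<K}d_q^{-2}$.

**Lemma 8.3** *For all $K\ge1$ and $\rho\in(0,1]$,*
$$S_\rho(K)\le C\Big\{\rho^{-2}+\sum_{1\le q\le\rho K}\Big(\frac1{d_q^2}+\frac1{\rho d_q}\Big)\Big\}.$$

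**Proof of Lemma 8.3:** For $t\in[q,q+1]$, subadditivity gives
$$c|t-\tau_q|\le D(t-\tau_q)\le D(t)+D(\tau_q)\le2D(t).$$
Hence $D(t)^2\ge c\{d_q^2+(t-\tau_q)^2\}$.

Let $u_k$ minimize $D$ on $[\rho k,\rho(k+1)]$, so that $S_\rho(K)=\sum_{k<K}D(u_k)^{-2}$ and $u_k\le\rho K$. The terms with $u_k<1$ sum to at most $C\sum_k(\rho k)^{-2}\le C\rho^{-2}$. An interval of length $\rho$ contains $u_k$ for at most three values of $k$. So the terms with $\lfloor u_k\rfloor=q\ge1$ sum to at most
$$C\sum_{l\ge0}\frac1{d_q^2+l^2\rho^2}\le C\Big(\frac1{d_q^2}+\frac1{\rho d_q}\Big).$$
□

**Proof of Theorem 6.1:** (a) Since $d_q^{-1}\le d_q^{-2}$, regularity and Lemma 8.3 give $S_\rho(K)\le C(\rho^{-2}+K)$. Take $K=\lceil n^{1/(2s+1)}\rceil$. The lower bound is in Corollary 5.2.

(b) Suppose first that $D(\tau)=0$ for some $\tau\ge1$. Then $R_n(1)\ge c\tau^{-2s}$ by (8.6), while $\limsup_nR_n(\rho)\le C\rho^{2s}$ by Corollary 5.2. Both claims follow.

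Otherwise, $A_K=S_1(K)/K$ is finite and unbounded. Let $K\to\infty$ through values at which $A_K=\max_{Q\le K}A_Q$, so that $A=A_K\to\infty$. Put $n=\lfloor AK^{2s+1}\rfloor$. Each candidate in (3.4) at $\rho=1$ has one of its two terms at least $K^{-2s}$. Hence $\Phi_n(1)\ge K^{-2s}$, and $n^\beta\Phi_n(1)\ge cA^\beta\to\infty$.

Now fix $\rho<1$ and let $K'=\lceil\rho^{-1/(2s+1)}K\rceil$. Then $\rho K'/K\to\rho^\beta<1$, so eventually $\lfloor\rho K'\rfloor+1\le\min\{K,2\rho K'\}$. The choice of $K$ and Cauchy–Schwarz give
$$\sum_{q\le\rho K'}d_q^{-2}\le2A\rho K',\qquad\sum_{q\le\rho K'}d_q^{-1}\le\sqrt{2A}\,\rho K'.$$
By Lemma 8.3,
$$\frac{\Phi_n(\rho)}{\Phi_n(1)}\le\Big(\frac K{K'}\Big)^{2s}+C\,\frac{\rho^{-2}+A\rho K'+\sqrt A\,K'}{AK}.$$
The right side converges to $(1+C)\rho^\beta$. Theorem 5.1 completes the proof. □

**Lemma 8.4** *If $\omega<w<\infty$, the $l$th smallest of $d_1,\dots,d_Q$ is at least $c(l/Q)^w$, where $c$ depends only on $w$ and the shape.*

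**Proof of Lemma 8.4:** If $D$ had a positive zero, all its multiples would be zeros, and $\omega$ would be infinite. Hence $D(t)\ge ct^{-w}$ for all $t\ge1$.

Let $\vartheta>0$. If $d_q\le\vartheta$, then $q\ge c\vartheta^{-1/w}$. If also $d_{q'}\le\vartheta$ with $q'\ge q+2$, then
$$D(\tau_{q'}-\tau_q)\le2\vartheta,\qquad1\le\tau_{q'}-\tau_q\le2(q'-q),$$
so $q'-q\ge c\vartheta^{-1/w}$. Counting even and odd indices separately, at most $CQ\vartheta^{1/w}$ indices $q\le Q$ have $d_q\le\vartheta$. Take $\vartheta$ to be the $l$th smallest value. □

**Proof of Theorem 6.2:** If $\omega<1/2$, Lemma 8.4 with $w\in(\omega,1/2)$ gives $\sum_{q\le Q}d_q^{-2}\le CQ$. The shape is then regular.

Let $\rho=n^{-\delta}$. We first bound the risk from above. For $\omega=\infty$, Corollary 5.2 gives the exponent $\min\{1-2\delta,2s\delta\}$. This equals $\kappa(\delta,\infty)$, since it is at most $s/(s+1)<\beta$.

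For $\omega<\infty$, take $w>\max\{\omega,1/2\}$. By Lemma 8.4,
$$\sum_{q\le Q}d_q^{-2}\le CQ^{2w},\qquad\sum_{q\le Q}d_q^{-1}\le C(Q+Q^w)\log(2Q).$$
Insert these in Lemma 8.3, and use $\rho^{-1}Q^w\le\rho^{-2}+Q^{2w}$, to obtain
$$S_\rho(K)\le C\{\rho^{-2}+K+(\rho K)^{2w}\}\log(2K).$$
Put $\kappa=\kappa(\delta,w)$ and $K=\lceil n^{\kappa/(2s)}\rceil$. The three entries of (6.1) ensure, in turn, that the three terms in braces are at most $Cn^{1-\kappa}$. So $\Phi_n(\rho)\le Cn^{-\kappa}\log(2n)$. Now let $w$ decrease to $\max\{\omega,1/2\}$. For $\omega\le1/2$, the third entry of (6.1) is at least $\beta$, so $\kappa(\delta,\omega)=\kappa(\delta,1/2)$.

We next bound the risk from below. Corollary 5.2 accounts for the first two entries of (6.1), for all $n$. The third entry matters only if $\omega>1/2$ and $2s\delta<1$, since it is at least one when $2s\delta\ge1$. In that case, let $w>0$, and suppose that
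$$T\asymp n^{(1-2s\delta)/(2s+2w)}\quad\text{and}\quad D(\tau)\le CT^{-w}\ \text{ for some }\tau\in[1,T]. \tag{8.7}$$
Then (8.6) at $t=\tau/\rho$ gives
$$\Phi_n(\rho)\ge c\min\{(\rho/T)^{2s},\,T^{2w}/n\}\ge c\,n^{-s(1+2\delta w)/(s+w)}. \tag{8.8}$$
For $w<\omega$, there are arbitrarily large $\tau$ with $D(\tau)\le\tau^{-w}$. Taking $T=\tau$ and $n=\lceil\tau^{(2s+2w)/(1-2s\delta)}\rceil$ shows that (8.7) holds for infinitely many $n$. Letting $w$ increase to $\omega$ proves (6.2).

Finally, the first entry of (6.1) decreases in $\delta$, and the third is nondecreasing. They are equal at $\delta^*$, with common value $s/\{s+\omega/(1+\omega)\}$. Since $\kappa(0,\omega)=\min\{\beta,\,s/(s+\omega)\}$, the remaining claims follow. □

**Proof of Corollary 6.3:** For $m=2$, $D$ has a positive zero, so the shape is not regular. Let $m\ge3$. Write $\langle\cdot\rangle$ for the distance to the integers and $\langle u\alpha\rangle=\max_j\langle u\alpha_j\rangle$. By (3.1),
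$$D(t)\asymp\max\{\langle u\rangle,\langle u\alpha\rangle\},\qquad u=t(a_m-a_1)/(2\pi). \tag{8.9}$$

For integers $1\le l\le Q$, divide the unit cube into $N^{m-2}$ equal cubes, where $N=\lfloor(Q/l)^{1/(m-2)}\rfloor$. One of them contains $q\alpha$ modulo one for at least $l+1$ of the indices $0\le q\le Q$. Subtracting the smallest such index gives $l$ distinct $q\in\{1,\dots,Q\}$ with
$$\langle q\alpha\rangle\le2(l/Q)^{1/(m-2)}. \tag{8.10}$$

(a) The frequencies $2\pi q/(a_m-a_1)$, $q\le Q$, lie in distinct unit intervals within $[1,CQ]$. If $m\le4$, then (8.9) and (8.10) give
$$S_1(\lceil CQ\rceil+1)\ge c\sum_{l\le Q}Q/l\ge cQ\log Q .$$
So the shape is not regular.

(b) For $w>1/(m-2)$, the sets $\{\alpha:\langle q\alpha\rangle<q^{-w}\}$ have summable Lebesgue measures. By the Borel–Cantelli lemma, almost every $\alpha$ lies in only finitely many of them. If $q$ is the integer nearest to $u$, then $\langle q\alpha\rangle\le\langle u\alpha\rangle+\langle u\rangle$. So (8.9) gives $\omega\le1/(m-2)$ for almost every $\alpha$.

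Conversely, (8.10) with $l=1$ provides, for every large $T$, a $\tau\in[1,T]$ with $D(\tau)\le CT^{-1/(m-2)}$. Because $D$ has no zero on $[1,\infty)$, these $\tau$ tend to infinity, and $\omega=1/(m-2)$. When $2s\delta<1$, they also verify (8.7) with $w=\omega$ for all large $n$. Hence (8.8) holds for all large $n$, and the limit in (6.2) exists. □
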